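# Uniform Rates for Regression Estimators Built from K Linear Statistics

Claude

*Autonomous unpublished manuscript*

**Summary**

Let $Y_i=g(x_i)+e_i$, where $g$ is bounded and Lipschitz of order $\alpha\le1$ on $[0,1]$, the fixed design has gaps $O(n^{-1})$, and the errors are i.i.d. with mean zero and bounded $p$th moment, $p>2$. An estimator has *rank $K$* if its value at each point is some function of $K$ linear combinations of the responses. For every fixed $K$, and known $\alpha$ and $p$, we find the minimax uniform rate among such estimators, up to constants. The classical rate $(\log n/n)^{\alpha/(2\alpha+1)}$ is attainable if and only if

$$p\ \ge\ 2+\frac1{\alpha\lceil K/2\rceil}.$$

Below this threshold the rate is an explicit slower power of $n$, and for $K\ge4$ the median of means does not reach it. The estimator that does reach it is randomized when $\alpha<1/2$; the lower bounds allow randomization and hold for every design. In particular, the third moment in the almost sure $n^{-1/3}$ result of Cheng and Lin (1979) cannot be replaced by a lower power, whichever linear estimator is used. Under a variance bound alone, a rank of order $\log n$ is necessary and sufficient for the classical minimax rate.

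*AMS subject classifications:* Primary 62G08; Secondary 62C20, 60F15.

*Key words and phrases:* Heavy tails; linear sketch; median of means; minimax lower bound; uniform convergence.

## 1. Introduction.

Suppose that

$$Y_i=g(x_i)+e_i,\qquad i=1,\dots,n,$$

where $e_1,e_2,\dots$ is one i.i.d. sequence with law $F$, and the points $0\le x_1\le\dots\le x_n\le1$ are nonrandom and may change with $n$. Put $x_0=0$, $x_{n+1}=1$ and $\delta_n=\max_i(x_{i+1}-x_i)$.

Cheng and Lin (1979) compared the kernel estimators of Priestley and Chao (1972) and Clark (1977) with a third one of their own. For Lipschitz $g$, a Lipschitz kernel, $\delta_n=O(n^{-1})$ and $E|e_1|^3<\infty$, they obtained the almost sure uniform rate $n^{-1/3}$ on interior intervals, apart from slowly growing factors. For normal errors the best possible rate is $(\log n/n)^{1/3}$; see Stone (1982). The substantial room for improvement is therefore in the moment condition.

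Conditions linking moments to the bandwidth are standard for kernel estimators (Mack and Silverman (1982)), and necessary conditions of this type for moving averages go back to Lai (1974). Han and Wellner (2019) and Kuchibhotla and Patra (2022) study the moments needed by least squares in $L_2$, and Catoni (2012) gives deviation lower bounds for the sample mean. In the other direction, Ben-Hamou and Guyader (2023, Proposition 10) obtain the classical uniform rate under finite variance, with random design. They take a median of about $\log n$ local averages, a device due to Nemirovsky and Yudin (1983).

These results concern particular procedures. We ask what *any* procedure can do with a given number of linear statistics.

**Definition.** An estimator $\hat g_n$ has *rank $K$* if, for every $x$,

$$\hat g_n(x)=\Phi_{n,x}(A_{n,x}Y),\qquad Y=(Y_1,\dots,Y_n)^T,$$

for a $K\times n$ matrix $A_{n,x}$ and a Borel function $\Phi_{n,x}$. Both may depend on the design and on a random variable independent of the errors.

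No sign, locality or continuity restriction is imposed. The answer is expressed through

$$t=\lceil K/2\rceil,\qquad d=\max(\lfloor K/2\rfloor-1,0),\qquad \kappa=pt+d,\qquad \lambda=(p-1)t+d/2,$$

$$p_K=2+\frac1{\alpha t},\qquad \rho=\frac{\alpha\lambda}{\alpha\kappa+\lambda+1},\qquad \omega_n=\Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+1)}.\tag{1.1}$$

Since $2\lambda-\kappa=t(p-2)$, we have $\rho<\alpha/(2\alpha+1)$ exactly when $p<p_K$. For $\delta_n=O(n^{-1})$, the minimax rate at rank $K$ turns out to be $n^{-\rho}$ if $2<p<p_K$, and $\omega_n$ if $p\ge p_K$. We know of no earlier lower bound for this class of regression estimators.

Section 2 contains the lower bounds and Section 3 shows that they are attained. Three kinds of estimators will be referred to.

**(a)** Linear estimators have rank 1. They include the three estimators of Cheng and Lin's paper, and local polynomial, spline and series estimators with nonrandom tuning.

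**(b)** Cut the indices into consecutive *blocks* of length $KN$, discarding an incomplete last block. Cut each block into $N$ *runs* of $K$ consecutive indices, and let $i(l,j)$ be the $j$th index of the $l$th run. For the block nearest to $x$, put

$$T_j=N^{-1/2}\sum_{l=1}^Nw_lY_{i(l,j)},\qquad w_l=1+\frac lN,\qquad \Delta=\frac{N^{1/2}}{\sum_lw_l}.\tag{1.2}$$

Each $\Delta T_j$ is a weighted mean. The median estimator is $\tilde g_n(x)=\Delta\operatorname{med}(T_1,\dots,T_K)$.

**(c)** The proposed estimator combines the same statistics differently. Let $B=\lceil2\sqrt N\rceil$ and

$$L(z)=e^{-|z|}+N^{1-p/2}(1+|z|)^{-p-1}.$$

For $K\ge2$ put $g_n^*(x)=\Delta\hat\theta$, where $\hat\theta$ is the smallest integer in $[-B,B]$ that maximizes

$$\prod_{j=1}^KL\big(\min\{|T_j-\theta|,B\}\big).\tag{1.3}$$

If $\alpha<1/2$, the indices in each run are first permuted uniformly at random, independently for different runs. For $K=1$ put $g_n^*=\tilde g_n$.

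## 2. Lower Bounds on the Rates of Convergence.

We use the following notation.

(I) $\mathcal G$ is the class of $g$ with $|g|\le1$ and $|g(x)-g(y)|\le|x-y|^\alpha$, where $0<\alpha\le1$.

(II) $\mathcal F_p$ is the class of laws with $Ee=0$ and $E|e|^p\le1$.

(III) $I\subset[0,1]$ is a fixed interval of length $|I|>0$, and $\|u\|_I=\sup_I|u|$.

(IV) $\phi$ is the standard normal density. The positive constants $c,C$ may change from line to line and depend only on the fixed parameters of each statement.

(V) A random pair $(\theta,Z)$ is *$(q,R)$-ambiguous* if there is a measure $\Gamma$ of mass $q$ on triples $(\theta,\theta',z)$ with $\theta'-\theta\ge R$, such that the sum of its $(\theta,z)$- and $(\theta',z)$-marginals is at most the law of $(\theta,Z)$.

Ambiguity is preserved when $Z$ is replaced by a function of $Z$. We shall verify it for the local experiment

$$Z=\theta v+A\eta,\qquad v=m^{-1/2}A\psi,\qquad\psi\in[0,1]^m.\tag{2.1}$$

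Here $A$ is a $\min(K,m)\times m$ matrix with orthonormal rows, and $\eta$ has i.i.d. coordinates and is independent of $\theta$. Note that $|v|\le1$.

The first lemma passes from (2.1) to the uniform error. Some care is needed, because the statistics used at one point may involve all the observations.

**LEMMA 1.** Let $e_i=\sigma\eta_i$. For $r>0$ put

$$h=(6r)^{1/\alpha},\qquad m=\lceil4nh/|I|\rceil,\qquad R=r\sqrt m/\sigma,$$

and assume $h\le|I|/2$. Suppose that a law $\Pi$ of $\theta$ on $[0,3R]$ makes (2.1) $(q,R)$-ambiguous for all $A$ and $\psi$. Then, for every design, there is a random nonnegative $G\in\mathcal G$, vanishing outside $I$, such that every rank $K$ estimator satisfies

$$P(\|\hat g_n-G\|_I\ge r/2)\ge\tfrac12\big(1-e^{-q|I|/(2h)}\big)\tag{2.2}$$

when $G$ is the regression function.

**PROOF.** The interval $I$ contains at least $|I|/(2h)$ disjoint open windows of length $h$. At most $|I|/(4h)$ of them contain more than $m$ design points. Keep the others, denote their centers by $c_l$, and put

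$$G(x)=\sum_l\sigma m^{-1/2}\theta_l\,(1-2|x-c_l|/h)_+,$$

with independent $\theta_l\sim\Pi$. Each summand has height at most $3r$ and Hölder constant at most $6rh^{-\alpha}=1$. As $G$ is the maximum of the summands, $G\in\mathcal G$.

Condition on the randomization of the estimator. Add independent pure-noise observations to window $l$ until it has exactly $m$. Restrict the rows of $A_{n,c_l}$ to the window, extend them by zeros to the added observations, and choose $A$ as in (2.1) with a row space containing them. Then $\hat g_n(c_l)$ is a function of the observations outside the window and of a vector $Z_l$ of the form (2.1).

Using $(\theta_l,Z_l)$ and an independent uniform variable, define an event $E_l$ on which the law of $(\theta_l,Z_l)$ is the sum of the two marginals of $\Gamma$. Thus $P(E_l)=2q$. Given $E_l$, any function of $Z_l$ misses $\theta_l$ by at least $R/2$ with probability at least $1/2$.

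The outside observations and the events $E_{l'}$, $l'\ne l$, are jointly independent of $(\theta_l,Z_l,1_{E_l})$. Conditioning on them gives

$$P\big(|\hat g_n(c_l)-G(c_l)|\ge r/2\ \big|\ E_l\text{ occurs and no earlier }E_{l'}\text{ occurs}\big)\ge\tfrac12.$$

The conditioning events are disjoint, and their union has probability at least $1-(1-2q)^{|I|/(4h)}$. This gives (2.2). □

The next lemma is the main step. A change in $\theta$ can be written as a combination of $K$ columns of $A$. Half of these are charged to large errors under one parameter value, and half under the other. This is the reasoning behind the Singleton bound in coding theory, but here positions and sizes are random, and the probability of the coincidence must be found to the right order.

We select the columns by squared determinants, as in the volume sampling of Deshpande et al. (2006). Orthonormal rows and normal noise with an added spike are familiar from lower bounds for linear sketches; see Andoni et al. (2013).

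**LEMMA 2.** Let $m\ge K\ge2$, $p>2$ and $R\ge1$. Put $D=(2K^K)^{1/2}$, $M=4D^2R\sqrt m$ and

$$\chi_M(z)=M^{2-p}(1+|z|)^{-3}1\{|z|\le M\}.$$

Suppose that $\eta_i$ has mean zero, variance at most $C_0$, and a density

$$f\ge c_0(\phi+\phi*\chi_M).\tag{2.3}$$

If $\theta$ is uniform on $[0,3R]$, then (2.1) is $(q,R)$-ambiguous with

$$q=c\,m^{t(1-p/2)}R^{-\kappa},$$

where $c$ depends only on $K,p,c_0,C_0$.

**PROOF.** Write $k=\lfloor K/2\rfloor=K-t$ and $\epsilon=m^{1-p/2}$. The columns $a_i$ of $A$ satisfy $|a_i|\le1$ and $\sum|a_i|^2=K$. For a set or tuple $S$ of indices let $W(S)=\prod_{i\in S}|a_i|^2$.

*Step 1: many well-conditioned bases.* Call $i$ admissible if $|a_i|^2\ge1/(D^2m)$. Call $\mathbf i=(i_1,\dots,i_K)$ good if its entries are admissible and

$$\det(a_{i_1},\dots,a_{i_K})^2\ge D^{-2}W(\mathbf i).$$

By the Cauchy–Binet formula, the squared determinants of all tuples add up to $K!$. By Hadamard's inequality each is at most $W(\mathbf i)$, and $\sum W(\mathbf i)=K^K$. Tuples with an inadmissible entry therefore contribute at most $D^{-2}K^K=1/2$ to the sum of squared determinants. So do tuples that violate the displayed inequality. Hence

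$$\sum_{\mathbf i\ \mathrm{good}}W(\mathbf i)\ge K!-1\ge1.\tag{2.4}$$

For a good tuple the unit vectors $u_j=a_{i_j}/|a_{i_j}|$ form a basis. By Cramer's rule, each coordinate of a vector $z$ in this basis has modulus at most $D|z|$. In particular $v=\sum_jb_ju_j$ with $|b_j|\le D$.

*Step 2: a lower bound for the density $\varphi$ of $A\eta$.* Put

$$\Lambda(y)=R^{-p}(1+|y|)^{-1}1\{|y|\le4DR\}.$$

For admissible $i$, the image of $\chi_M(z)\,dz$ under $y=|a_i|z$ has, on $|y|\le4DR$, the density

$$M^{2-p}|a_i|^2(|a_i|+|y|)^{-3}\ge c\,\epsilon|a_i|^2\Lambda(y).$$

By (2.3), for small $c_1$ we may generate the $\eta_i$ independently from three types, with $\xi_i$ standard normal:

1. With probability $\pi_i=c_1\epsilon|a_i|^2\int\Lambda$, let $\eta_i=\xi_i+y_i/|a_i|$, where $y_i$ is independent of $\xi_i$ with density proportional to $\Lambda$. For inadmissible $i$, set $\pi_i=0$.
2. With probability $c_0$, let $\eta_i=\xi_i$.
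3. Otherwise draw $\eta_i$ from the remaining part of $f$, which has mean zero.

Since $\int\Lambda\le C$, we can also arrange that $\sum\pi_i\le1/2$.

Let $S$ be a set of $t$ admissible indices. It is exactly the set of type 1 indices with probability at least $\frac12\prod_S\pi_i$. Condition on this event.

Given all the types, the normal terms contribute to $A\eta$ a normal vector with covariance $\Sigma=\sum_{\text{types }1,2}a_ia_i^T$, whose eigenvalues are at most 1. Each index enters this sum independently with probability at least $c_0$, so Cauchy–Binet gives $E\det\Sigma\ge c_0^K$. With probability at least $c_0^K/2$, therefore, all eigenvalues of $\Sigma$ are at least $c_0^K/2$.

The type 3 terms contribute a vector with mean square at most $2C_0K$. By Markov's inequality, with probability at least $c_0^K/4$ this vector has length at most $C$ and the eigenvalue bound holds as well.

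Thus $A\eta-\sum_Sy_ia_i/|a_i|$, which is independent of the $y_i$, has a law at least $c$ times Lebesgue measure on the ball of radius $K+1$. Summing over $S$, we obtain almost everywhere

$$\varphi(z)\ge c\,\epsilon^t\sum_SW(S)J_S(z),\tag{2.5}$$

where

$$J_S(z)=\int1\Big\{\Big|z-\sum_{i\in S}y_i\frac{a_i}{|a_i|}\Big|\le K+1\Big\}\prod_{i\in S}\Lambda(y_i)\,dy_i.$$

*Step 3: two explanations of one observation.* Fix a good tuple and put $S=\{i_1,\dots,i_t\}$ and $S'=\{i_{k+1},\dots,i_K\}$. Both sets have $t$ elements. They are disjoint for even $K$ and share $i_t$ for odd $K$.

Let $\mu(d\tau,ds)$ be the product of Lebesgue measure on $R\le\tau\le2R$ with the unit mass at $s=0$ if $K$ is even, and with Lebesgue measure on $0\le s\le R$ if $K$ is odd. Its mass is $R^{1+t-k}$. Define

$$X(\tau,s)=\tau\sum_{j\le k}b_ju_j+su_t,\qquad X'(\tau,s)=X(\tau,s)-\tau v=-\tau\sum_{j>k}b_ju_j+su_t.$$

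Then $X$ lies in the span of the columns indexed by $S$, and $X'$ in the span of those indexed by $S'$. We claim that, for every $z$,

$$R^{-(p+1)t}\mu\{|z-X|\le1\}\le CJ_S(z),\qquad R^{-(p+1)t}\mu\{|z-X'|\le1\}\le CJ_{S'}(z).\tag{2.6}$$

Let $\beta=\max_{j\le k}|b_j|$. On the set $\{|z-X|\le1\}$ each coordinate of $X$ varies by at most $2D$. So $\tau$ is confined to an interval of length $\min(R,2D/\beta)$, and for each $\tau$ the variable $s$ is confined to an interval of length 2. The set has $\mu$-measure at most $CR/(1+R\beta)$.

If the set is not empty, let $y^0\in\mathbb R^t$ be the coordinates of $X$ at one of its points. On the cube $\max_j|y_j-y_j^0|\le1$, the indicator in $J_S(z)$ equals 1, all $|y_j|\le4DR$, and $|y_1|\le2R\beta+1$. Consequently

$$J_S(z)\ge c\,R^{-pt}R^{-(t-1)}(1+R\beta)^{-1}.$$

This proves the first half of (2.6). The second half follows in the same way, with $\beta=\max_{j>t}|b_j|$ and the coordinate along $u_K$ in place of $y_1$.

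*Step 4: the measure $\Gamma$.* On the set of $(\mathbf i,\theta,\tau,s,w)$ with $\mathbf i$ good, $0\le\theta\le R$, $w\in\mathbb R^K$ and $|w|\le1$, take the measure

$$c_2\,\epsilon^tR^{-(p+1)t}\,W(\mathbf i)\,\frac{d\theta}{3R}\,\mu(d\tau,ds)\,dw.$$

Let $\Gamma$ be its image under the map to $(\theta,\theta',z)$ given by

$$\theta'=\theta+\tau,\qquad z=\theta v+X+w=\theta'v+X'+w.$$

The good tuples that produce a given $S$ have total weight at most $t!K^kW(S)$, and the same holds for $S'$. By (2.5) and (2.6), the $(\theta,z)$-marginal of $\Gamma$ has density at most $Cc_2(3R)^{-1}\varphi(z-\theta v)$. Since $\theta'\le3R$, the same bound holds for the $(\theta',z)$-marginal, with $\theta'$ in place of $\theta$.

For small $c_2$, each marginal is thus at most half the law of $(\theta,Z)$. By (2.4), the mass of $\Gamma$ is at least

$$c\,\epsilon^tR^{-(p+1)t+1+t-k}=c\,\epsilon^tR^{-\kappa}.\qquad\square$$

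The two lemmas give the polynomial lower bound. Its second and third parts show that the obstruction remains for one known error law and one fixed regression function.

**THEOREM 1.** Fix $K\ge1$ and $2<p<p_K$. Let the designs be arbitrary and let $\hat g_n$ have rank $K$.

(i) There is $c>0$, not depending on the designs or estimators, such that for all large $n$,

$$\sup_{g\in\mathcal G,\,F\in\mathcal F_p}P(\|\hat g_n-g\|_I\ge cn^{-\rho})\ge\tfrac14.$$

(ii) Let $F$ have mean zero, finite variance and a density bounded below by a positive multiple of $(1+|z|)^{-p-1}$; Student's law with $p$ degrees of freedom is an example. Then the bound in (i) holds for this single $F$, with $c$ depending on $F$.

(iii) For $F$ as in (ii) and any $\rho'>\rho$, there is a $g\in\mathcal G$ with

$$P\big(\limsup_n n^{\rho'}\|\hat g_n-g\|_I=\infty\big)\ge\tfrac14.$$

**PROOF.** An estimator of rank 1 also has rank 2, and (1.1) is the same for both ranks. So assume $K\ge2$.

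For (i), let $\eta_i$ have density proportional to $\phi+\phi*\chi_M$. Since $\int\chi_M\le1$, (2.3) holds with $c_0=1/2$. Since $p>2$, the integral $\int|z|^p\chi_M$ is bounded uniformly in $M\ge1$. Hence a constant $\sigma$, independent of $M$, places the law of $\sigma\eta_i$ in $\mathcal F_p$.

For (ii), take $\sigma=1$. We have $\chi_M(z)\le2^{p-2}(1+|z|)^{-p-1}$, so that $\phi+\phi*\chi_M\le C(1+|z|)^{-p-1}$. Thus (2.3) holds uniformly in $M$.

In both cases apply Lemma 1 with $r=c'n^{-\rho}$. Because $\rho<\alpha/(2\alpha+1)$, both $m$ and $R$ tend to infinity, and Lemma 2 gives

$$\frac{q|I|}{2h}\ge c\,h^{-1}(nh)^{-\lambda}r^{-\kappa}\ge c\,n^{-\lambda}r^{-\lambda/\rho}=c\,(c')^{-\lambda/\rho}.$$

For small $c'$ this is at least 1. The right side of (2.2) then exceeds $1/4$, which proves (i) and (ii).

For (iii) we use the usual superposition of priors; compare Antos, Györfi and Kohler (2000). Choose disjoint intervals $I_j\subset I$, with constants $c_j$ from (ii). Choose increasing $n_j$ so large that the preceding argument applies on $I_j$ and $c_jn_j^{\rho'-\rho}\ge j$. Let $G_j$ be the corresponding random functions, taken independent. Then $G=\sum G_j=\sup G_j$ lies in $\mathcal G$.

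Given the other summands, passing from $G_j$ to $G$ only shifts the linear statistics by constants. So each event $\{n_j^{\rho'}\|\hat g_{n_j}-G\|_{I_j}\ge j\}$ has probability at least $1/4$. By Fatou's lemma, infinitely many of them occur with probability at least $1/4$, and Fubini's theorem yields $g$. □

We next turn to the rate $\omega_n$. Part (i) below is classical and is included because it takes one line here. Part (ii) treats the finite variance model and allows the rank to grow.

**THEOREM 2.** Let the designs be arbitrary.

(i) For centered normal errors of any fixed positive variance, there is $c>0$ such that every estimator satisfies $\sup_{g\in\mathcal G}P(\|\hat g_n-g\|_I\ge c\,\omega_n)\ge1/4$ for all large $n$.

(ii) If $\hat g_n$ has rank $K_n=o(\log n)$, then for every $H>0$ and all large $n$,

$$\sup_{g\in\mathcal G,\,F\in\mathcal F_2}P(\|\hat g_n-g\|_I\ge H\omega_n)\ge\tfrac14.$$

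**PROOF.** Let $\theta$ be uniform on $\{0,R\}$, and let $P_0,P_1$ be the two laws of the observation. The pair is ambiguous with $q=\frac12\int\min(dP_0,dP_1)$. For any law $Q$, the Cauchy–Schwarz and Jensen inequalities give

$$q\ge\tfrac14\Big(\int\sqrt{dP_0\,dP_1}\Big)^2\ge\tfrac14\exp\{-\mathrm{KL}(Q\|P_0)-\mathrm{KL}(Q\|P_1)\}.\tag{2.7}$$

With $r=2H\omega_n$ we have $R^2\le CH^{2+1/\alpha}\log n$ and $1/h\ge c_H(n/\log n)^{1/3}$. By Lemma 1 it suffices to show that $q\ge n^{-1/4}$ for large $n$.

For (i), every estimator has rank $n$, and $Q=P_0$ gives $q\ge\frac14e^{-R^2/2}$. Take $H$ small.

For (ii), write $K=K_n$ and $\pi=K/m$. Let $\eta_i=V_i^{1/2}\xi_i$, where $V_i$ equals $1/\pi$ with probability $\pi$ and 1 otherwise, and $\xi_i$ is an independent standard normal variable. With $\sigma=2^{-1/2}$ the error law is in $\mathcal F_2$.

Enlarge the observation to $(V,Z)$. Let $Q$ be $P_0$ with the probability of $\{V_i>1\}$ raised to $b\pi$, for a constant $b>1$. Then

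$$\mathrm{KL}(Q\|P_0)\le Kb\log b,\qquad \mathrm{KL}(Q\|P_1)=\mathrm{KL}(Q\|P_0)+\tfrac12R^2E_Q\,v^T\Sigma^{-1}v,$$

where $\Sigma=A\operatorname{diag}(V)A^T$. Moreover $v^T\Sigma^{-1}v=\min\{\sum y_i^2/V_i:Ay=v\}$.

Following Maurey's sampling argument, put $y_i^0=\psi_i1\{V_i>1\}/(b\pi\sqrt m)$, so that $E_QAy^0=v$. The choice $y=y^0+A^T(v-Ay^0)$ gives

$$E_Q\,v^T\Sigma^{-1}v\le2\pi E_Q|y^0|^2+2E_Q|v-Ay^0|^2\le\frac2b+\frac{2K}{b\pi m}=\frac4b.$$

By (2.7), $q\ge\frac14\exp(-2Kb\log b-2R^2/b)$. Fix $b$ so that $2R^2/b\le\frac18\log n$, and use $K=o(\log n)$. □

## 3. Attainment of the Rates.

The statistics (1.2) use unequal weights for a specific reason. A large error occurs at a uniformly distributed position, so its contribution is spread over an interval even when $F$ is discrete. This turns a tail bound into a local bound.

In this section $\epsilon=N^{1-p/2}$ and $U=N^{-1/2}\sum_lw_le_l$. We use two standard inequalities for independent summands $X_l$.

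The Fuk–Nagaev inequality (Nagaev (1979), Corollary 1.8) says that, for centered $X_l$ and $p\ge2$,

$$P\Big(\Big|\sum X_l\Big|\ge x\Big)\le C_px^{-p}\sum E|X_l|^p+2\exp\Big(-c_px^2\Big/\sum EX_l^2\Big).$$

For $F\in\mathcal F_p$ it gives

$$P(|U|\ge x)\le\Psi(x):=C\epsilon x^{-p}+2e^{-cx^2},\tag{3.1}$$

and the same bound for every subsum of $U$.

Etemadi's inequality (Billingsley (1995), Theorem 22.5) says that the partial sums $S_j$ satisfy $P(\max_j|S_j|\ge3x)\le3\max_jP(|S_j|\ge x)$.

**LEMMA 3.** If $p>2$, $F\in\mathcal F_p$ and $N\ge2$, then $P(\lfloor U\rfloor=z)\le CL(z)$ for all integers $|z|\le N$.

**PROOF.** We may assume $x=|z|\ge8$, so that $\lfloor U\rfloor=z$ implies $|U|\ge7x/8$. Put $X_l=w_le_l/\sqrt N$.

First consider the part of the event on which all $|X_l|\le x/8$. As in Hoffmann-Jørgensen's inequality, stop at the first partial sum of modulus at least $x/4$. Its modulus is at most $3x/8$, so the sum of the later terms has modulus at least $x/2$. This part has probability at most

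$$3\Psi(x/12)\Psi(x/2)\le C(\epsilon^2x^{-2p}+e^{-cx^2})\le CL(z).$$

On the remaining part, $|e_l|>y=x\sqrt N/16$ for some $l$. The variable $X_l$ is independent of $U-X_l$, and $P(|X_l|\le2)\ge1/2$. Hence, for a fixed number $\zeta$,

$$P\big(U-X_l+w_l\zeta/\sqrt N\in[z,z+1)\big)\le2P\big(U\in[z-2,z+3]-w_l\zeta/\sqrt N\big).$$

As $l$ varies, the intervals on the right have length 5 and spacing $|\zeta|N^{-3/2}$. When $|\zeta|>y$, no point lies in more than $1+80N/x$ of them. Sum over $l$ and integrate $F(d\zeta)$ over $|\zeta|>y$. Since $x\le N$, the result is at most

$$2(1+80N/x)\,y^{-p}\le C\epsilon x^{-p-1}.\qquad\square$$

The following lemma bounds the chance that (1.3) prefers a given wrong value. Its proof is Chernoff's bound with an exponent that depends on the distance; the exponent $1/2$ would lose a power when $K$ is odd.

**LEMMA 4.** Fix $K\ge2$, $p>2$ and $\gamma,c_*>0$. Let $F\in\mathcal F_p$, let $z_1,\dots,z_K$ be independent copies of $\lfloor U\rfloor$, and let $E_\theta$ be the event

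$$\prod_{j:|z_j|\le3B}L(z_j-\theta)\ \ge\ c_*\prod_{j:|z_j|\le3B}L(z_j).$$

For large $N$ and all $R\ge N^\gamma$,

$$\sum_{\theta\in\mathbb Z,\ R\le|\theta|\le2B}P(E_\theta)\le C\epsilon^tR^{-\kappa}.$$

**PROOF.** All the bounds used are symmetric, so take $\theta>0$. Put $k=\lfloor K/2\rfloor$ and $u=\epsilon\theta^{-p-1}$. By (3.1), $P(|z_j|>3B)\le Cu\theta$. Lemma 3 and the definition of $E_\theta$ then give

$$P(E_\theta)\le C\sum_{J=0}^K(u\theta)^{K-J}\sum_{z\in\mathbb Z^J}\min\Big\{\prod_{j\le J}L(z_j),\ \prod_{j\le J}L(z_j-\theta)\Big\}.\tag{3.2}$$

The minimum is unchanged when every $z_j$ is replaced by $\theta-z_j$. At the cost of a factor 2, we may therefore keep only those $z$ with at most $J/2$ coordinates above $\theta/2$.

Define $s$ by $u^s=1/\theta$. As $N^\gamma\le\theta\le N$, we have $c\le s\le2/(3p)$. In particular $(p+1)s$ stays below a constant less than 1. Bound the minimum in (3.2) by $\prod L(z_j)^sL(z_j-\theta)^{1-s}$.

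For $|z|\ge\theta/2$ we have $L(z)\le Cu$. Also

$$\sum_{|z|\le\theta/2}L(z)^s\le C+C\epsilon^s\theta^{1-(p+1)s}=C+Cu^s\theta\le C.$$

It follows that

$$\sum_{z\le\theta/2}L(z)^sL(z-\theta)^{1-s}\le Cu^{1-s}+\sum_{z<-\theta/2}L(z)\le Cu\theta,$$

$$\sum_{z>\theta/2}L(z)^sL(z-\theta)^{1-s}\le Cu^s\sum_zL(z)^{1-s}\le C/\theta.$$

Thus the terms of (3.2) with exactly $i$ coordinates above $\theta/2$ contribute at most $C(u\theta)^{K-i}\theta^{-i}$, where $i\le k$. Since $u\theta^2\le1$, the largest of these bounds has $i=k$. Therefore

$$P(E_\theta)\le C\epsilon^t\theta^{-pt-k}=C\epsilon^t\theta^{-\kappa-1}.$$

Summation over $\theta$ finishes the proof. □

For the almost sure statements we keep the tuning fixed on dyadic ranges. If $n_0=2^\nu\le n<2n_0$, then $N$, the rank and any permutations depend only on $\nu$. Part (i) of the next theorem matches Theorem 1. Parts (ii) and (iii) use the standard median argument; part (iii) is a fixed design version of the bound of Ben-Hamou and Guyader.

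**THEOREM 3.** Assume $\delta_n=O(n^{-1})$, and let $\|\cdot\|$ be the supremum norm on $[0,1]$.

(i) Let $2<p<p_K$ and $N=\lceil n_0^{1-\rho/\alpha}\rceil$. The rank $K$ estimator $g_n^*$, which is nonrandomized if $\alpha\ge1/2$, satisfies

$$\limsup_n\sup_{g\in\mathcal G,\,F\in\mathcal F_p}P(\|g_n^*-g\|>CHn^{-\rho})\le CH^{-\kappa}\qquad(H\ge1).$$

For each such $g$ and $F$, $\|g_n^*-g\|=O(n^{-\rho}\sqrt{\log n})$ with probability one.

(ii) Let $p\ge p_K$. Form $\tilde g_n$ with $2t-1\le K$ statistics and $N=\lceil n_0\omega_{n_0}^{1/\alpha}\rceil$. Then $P(\|\tilde g_n-g\|>C\omega_n)\to0$ uniformly over $\mathcal G\times\mathcal F_p$. For each such $g$ and $F$, $\|\tilde g_n-g\|=O(\omega_n)$ with probability one.

(iii) The conclusions of (ii) hold over $\mathcal G\times\mathcal F_2$ when $16\nu+1$ statistics are used and $N=\lceil\omega_{n_0}^{-2}\rceil$.

**PROOF.** In each block write $T_j=\mu_j+U_j$, where $\mu_j$ comes from $g$ and $U_j$ from the errors. Given the permutations, the $U_j$ are independent copies of $U$. They do not change as $n$ moves through a dyadic range, and at most $2n_0/N$ blocks occur in that range. For the block used at $x$, with $K$ denoting the number of statistics in use,

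$$|\Delta\mu_j-g(x)|\le(2KN\delta_n)^\alpha,\qquad\Delta\le N^{-1/2},\qquad|\mu_j|\le B.\tag{3.3}$$

(i) Put $R=Hn_0^{-\rho}\sqrt N$. Since $\rho<\alpha/(2\alpha+1)$, we have $R\ge N^\gamma$ for a fixed $\gamma>0$.

Let $K\ge2$. We first check that

$$|\mu_j-\mu_1|\le1\quad\text{for all }j,\text{ all blocks and all }n\in[n_0,2n_0).\tag{3.4}$$

If $\alpha\ge1/2$, the difference is at most $2\sqrt N(K\delta_n)^\alpha=o(1)$. If $\alpha<1/2$, it is a sum of $N$ independent centered terms, each bounded by $2N^{-1/2}(K\delta_n)^\alpha$. By Hoeffding's inequality, (3.4) then fails with probability at most $Cn_0^2\exp(-cn_0^{2\alpha})$.

Assume (3.4), and put $\theta_0=\lfloor\mu_1\rfloor$, $z_j=\lfloor U_j\rfloor$ and $\theta=\hat\theta-\theta_0$. Then $|\theta|\le2B$ and $|T_j-\theta_0-z_j|\le3$. The logarithm of $\bar L(z)=L(\min\{|z|,B\})$ is Lipschitz with constant $p+1$. Comparing the values of (1.3) at $\hat\theta$ and $\theta_0$ therefore gives

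$$\prod_j\bar L(z_j-\theta)\ge c\prod_j\bar L(z_j).$$

If $|z_j|>3B$, the $j$th factors both equal $L(B)$ and cancel. On $|z|\le5B$ we have $L\le\bar L\le CL$. Hence $E_\theta$ occurs for a fixed $c_*$, and this event does not depend on $n$ within the range.

By Lemma 4, the probability that (3.4) holds and $|\hat\theta-\theta_0|\ge R$ for some block and some $n$ in the range is at most

$$C\frac{n_0}N\epsilon^tR^{-\kappa}=CH^{-\kappa}n_0^{1+\rho\kappa}N^{-1-\lambda}\le CH^{-\kappa}.$$

The last step is the definition of $\rho$. For $K=1$, (3.1) gives the same bound for the event that $|U_1|\ge R$ in some block.

Outside these events, (3.3) yields $\|g_n^*-g\|\le CHn^{-\rho}$ throughout the range. This proves the first assertion. For the second take $H=\sqrt\nu$, note that $\kappa>2$, and apply the Borel–Cantelli lemma.

(ii) Write $\omega=\omega_{n_0}$, so that $N\ge\omega^{-2}\log n_0$ and $\epsilon\le\omega^{p-2}$. Take $R=C_1\sqrt{\log n_0}$ with $C_1$ large. By (3.3), the error is at most $C\omega$ unless some block has $t$ values $|U_j|\ge R$. By (3.1), this has probability at most

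$$C\omega^{-1/\alpha}\big(\omega^{p-2}R^{-p}+n_0^{-2}\big)^t\le C\nu^{-pt/2}+Cn_0^{-1},$$

because $t(p-2)\ge1/\alpha$. The bound is summable in $\nu$.

(iii) Chebyshev's inequality gives $P(|U_j|\ge4)\le1/4$. By Hoeffding's inequality, at least half of the $16\nu+1$ values in a block are this large with probability at most $e^{-2\nu}\le n_0^{-2}$. This is summable over the blocks and over $\nu$. Outside these events, (3.3) bounds the error by $C\omega_{n_0}$. □

Theorems 1(i), 2(i) and 3 together establish the minimax rates announced in Section 1. For almost sure convergence they have the following consequence.

**COROLLARY.** Let $\delta_n=O(n^{-1})$, $p\ge2$ and $K$ be fixed. There are rank $K$ estimators with $\|\hat g_n-g\|_I=O(\omega_n)$ with probability one, for every $g\in\mathcal G$ and $F\in\mathcal F_p$, if and only if $p\ge p_K$. For $p>2$ the least sufficient rank is

$$2\Big\lceil\frac1{\alpha(p-2)}\Big\rceil-1.$$

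These statements remain true if $\omega_n$ is multiplied by any positive power of $\log n$.

**PROOF.** Sufficiency is Theorem 3(ii). If $p<p_K$, choose $p'\in(p,p_K)$ and rescale Student's law with $p'$ degrees of freedom so that it lies in $\mathcal F_p$. Apply Theorem 1(iii) with $p'$ in place of $p$, and with $\rho'$ between the corresponding $\rho$ and $\alpha/(2\alpha+1)$. □

**REMARKS.**

(a) For $\alpha=1$ the first cases are as follows.

| Rank $K$ | Moment order needed for $(\log n/n)^{1/3}$ | Exponent $\rho$ for $2<p<p_K$ |
|---|---|---|
| 1, 2 | $3$ | $(p-1)/(2p)$ |
| 3 | $5/2$ | $(2p-2)/(4p-1)$ |
| 4 | $5/2$ | $(4p-3)/(8p+1)$ |
| 5 | $7/3$ | $(6p-5)/(12p-1)$ |
| 6 | $7/3$ | $(3p-2)/(6p+1)$ |

Thus no change of kernel, bandwidth or design lowers the moment order in Cheng and Lin's example. Neither does any pointwise combination of two linear estimators. Three statistics do lower it. A fourth leaves the threshold unchanged but improves the rate below it.

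(b) For $K\ge4$ and $2<p<p_K$, the median is polynomially slower than $g_n^*$, whatever $N$ is, and with either the weights (1.2) or equal weights.

To see this, let $x_i=i/n$. Since $\tilde g_n$ is constant across a block, uniform accuracy $r$ over $\mathcal G$ requires $N\le Cnr^{1/\alpha}$. Now let $g=0$, and let the errors equal $\pm8rN$, symmetrically, with total probability $\min\{(8rN)^{-p},(2N)^{-1}\}$, and 0 otherwise. If a block has exactly $t$ nonzero errors, all positive and entering different $T_j$, then the median (the midpoint for even $K$) is at least $2r$. Some block is of this kind with probability at least $c\min\{1,(n/N)(N^{1-p}r^{-p})^t\}$.

Hence the exponent of the median is at most the value of (1.1) with $d$ replaced by 0. That value is smaller than $\rho$ when $d\ge1$ and $p<p_K$. The gain of (1.3) comes from the fact that large errors must also nearly agree in size before they mislead it.

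(c) When $\alpha=1$, the lower bounds also hold for nondecreasing $g$. Replace $G$ by $[x+G(x)]/2$; the data $2Y_i-x_i$ then follow the original construction with $\sigma$ doubled. However, the isotonized estimator in Section 3 of Cheng and Lin need not have bounded rank, and neither need an estimator with a cross-validated bandwidth. Theorem 1 makes no assertion about them.
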